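\documentclass[10pt,final,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Finite Regret Criterion for Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Preliminaries}

A nonzero Borel measure $Q$ on the real line generates the distributions $P_\beta$ with $Q$-densities
\begin{equation}
p_\beta(x)=\frac{e^{\beta x}}{Z(\beta)},\qquad Z(\beta)=\int e^{\beta x}\,dQ(x),
\end{equation}
indexed by the interval $\Gamma^{\text{can}}$ on which $Z$ is finite. Put $b=\sup\Gamma^{\text{can}}\le\infty$. A \emph{left-truncated} family keeps only the parameters in
\[
\Gamma=\Gamma^{\text{can}}\cap[a,\infty),
\]
where $a<b$ and $P_a$ has finite mean. Every interior point $a$ of $\Gamma^{\text{can}}$ qualifies. Truncation at a boundary point with infinite mean is treated at the end.

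Let $\mu_\beta$ be the mean of $P_\beta$ and $I_\beta$ its variance, which is also the Fisher information. By dominated convergence, $Z$ is continuous on $\Gamma$, the mean is finite and continuous on $[a,b)$, and on $(a,b)$ we have $(\log Z)'=\mu_\beta$ and $\mu_\beta'=I_\beta$. For $\alpha\ne\beta$ the divergence $D(\alpha\Vert\beta)=D(P_\alpha\Vert P_\beta)$ equals
\begin{equation}
D(\alpha\Vert\beta)=(\alpha-\beta)\mu_\alpha+\log\frac{Z(\beta)}{Z(\alpha)},\label{eq:div}
\end{equation}
so it is finite exactly when $\mu_\alpha$ is. Differentiation shows that $D(\beta\Vert\beta_0)$ and $D(\beta_0\Vert\beta)$ do not decrease as $\beta\in[a,b)$ moves away from $\beta_0$. In particular, both have limits in $[0,\infty]$ as $\beta\uparrow b$.

With $\hat p=\sup_{\beta\in\Gamma}p_\beta$ denoting the maximized likelihood, the \emph{Shtarkov} and \emph{Jeffreys integrals} are
\[
S=\int\hat p\,dQ,\qquad J=\int_a^b I_\beta^{1/2}\,d\beta .
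\]
If $b\in\Gamma$, omitting $b$ from the supremum changes nothing, by continuity. The \emph{minimax regret} is the infimum, over probability densities $r$, of the $Q$-essential supremum of $\log(\hat p/r)$. The \emph{minimax redundancy} is the infimum, over distributions $R$, of $\sup_{\beta\in\Gamma}D(P_\beta\Vert R)$. When this last supremum is finite, $R$ \emph{dominates} the family. The \emph{capacity} $C$ is the supremum, over priors $w$ on $\Gamma$, of
\[
\mathcal I(w)=\int D(P_\beta\Vert P_w)\,dw(\beta),\qquad P_w=\int P_\beta\,dw(\beta).
\]
For any distribution $R$, the chain rule for divergence gives the compensation identity \cite{Topsoe}
\begin{equation}
\int D(P_\beta\Vert R)\,dw(\beta)=\mathcal I(w)+D(P_w\Vert R)\ge\mathcal I(w).\label{eq:comp}
\end{equation}

Shtarkov \cite{Shtarkov} identified the minimax regret with $\log S$, and Rissanen \cite{Rissanen} related it asymptotically to $J$ on compact parameter sets. Theorem~\ref{thm:main} below, which needs no compactness, is due to Gr\"unwald and Harremo\"es. It is stated without proof in \cite{GH}, and their longer paper on the subject is \cite{GHisit}. The note \cite{GH} leaves truncation undefined; we follow the usage in \cite{Harremoes}, where the parameter interval is cut into a left and a right part. For the zeta family, Merhav \cite{Merhav} has recently shown directly that regret and redundancy are infinite.

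The contribution here is a proof that closes a single cycle of implications by means of two short lemmas. It needs no redundancy--capacity theorem, no maximum likelihood estimator or mean value parametrization, and no tail estimates. The text of \cite{GHisit} was not available to us, so we cannot compare the two arguments step by step.

\section{Results}

\begin{theorem}[{\cite[Theorem 1]{GH}}]\label{thm:main}
A left-truncated family has either all or none of the following properties.
\begin{enumerate}
\item[(i)] $S<\infty$.
\item[(ii)] It has finite minimax regret.
\item[(iii)] It has finite minimax redundancy.
\item[(iv)] Some distribution dominates it.
\item[(v)] One of its own members dominates it.
\item[(vi)] $C<\infty$.
\item[(vii)] For some $\beta_0\in\Gamma$, at least one of $D(\beta_0\Vert\beta)$ and $D(\beta\Vert\beta_0)$ has a finite limit as $\beta\uparrow b$.
\end{enumerate}
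\end{theorem}

The first lemma explains why either order of the arguments suffices in (vii). For $\alpha,\gamma\in\Gamma^{\text{can}}$, in either order, let $S(\alpha,\gamma)=\int\sup_\beta p_\beta\,dQ$, where $\beta$ ranges over the closed interval between $\alpha$ and $\gamma$.

\begin{lemma}\label{lem:env}
For all $\alpha,\gamma\in\Gamma^{\text{can}}$,
\[
S(\alpha,\gamma)\le 1+e^{\min\{D(\alpha\Vert\gamma),\,D(\gamma\Vert\alpha)\}}.
\]
\end{lemma}

\begin{IEEEproof}
By symmetry it suffices to prove the bound with exponent $D(\alpha\Vert\gamma)$. We may assume that $\alpha\neq\gamma$ and that this divergence is finite, so that $\mu_\alpha$ is finite. By (\ref{eq:div}),
\[
e^{D(\alpha\Vert\beta)}\,p_\beta(x)=p_\alpha(x)\,e^{(\beta-\alpha)(x-\mu_\alpha)} .
\]
For each $x$ the right side is monotone in $\beta$, so between $\alpha$ and $\gamma$ it is largest at an end point. For such $\beta$ we get
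\[
p_\beta\le e^{D(\alpha\Vert\beta)}p_\beta\le p_\alpha+e^{D(\alpha\Vert\gamma)}p_\gamma .
\]
Take the supremum over $\beta$ and integrate.
\end{IEEEproof}

The second lemma does not use the exponential form. It is a version of the known principle that finite capacity or redundancy prevents mass from escaping; see \cite{Kemperman}, \cite{Haussler} and \cite[Lemma 1]{HS}. Its proof borrows the classical device of adding a small point mass to a prior, which underlies the optimality conditions for capacity \cite[Section 4.5]{Gallager}.

\begin{lemma}\label{lem:cap}
If $p_\beta\to0$ $Q$-almost everywhere as $\beta\uparrow b$, then $C=\infty$.
\end{lemma}

\begin{IEEEproof}
Fix a prior $w$ and $0<\varepsilon<1$. The prior $(1-\varepsilon)w+\varepsilon\delta_\beta$ has mixture $R_\beta=(1-\varepsilon)P_w+\varepsilon P_\beta$. Writing out its mutual information and applying (\ref{eq:comp}) to $w$ gives
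\[
C\ge(1-\varepsilon)\,\mathcal I(w)+\varepsilon D(P_\beta\Vert R_\beta).
\]
In terms of the integrable function $g=\frac{1-\varepsilon}{\varepsilon}\,dP_w/dQ$,
\[
D(P_\beta\Vert R_\beta)=\log\frac1\varepsilon-\int p_\beta\log\Bigl(1+\frac{g}{p_\beta}\Bigr)\,dQ .
\]
The integrand lies between $0$ and $g$ and tends to $0$ almost everywhere, so the integral tends to $0$. Letting $\beta\uparrow b$ and then taking the supremum over $w$, we obtain
\[
C\ge(1-\varepsilon)C+\varepsilon\log(1/\varepsilon).
\]
A finite $C$ would thus satisfy $C\ge\log(1/\varepsilon)$ for every $\varepsilon$, which is impossible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

(i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(vi). These steps are standard. The density $\hat p/S$ has regret $\log S$. If $R$ has a density $r$ with $\log(\hat p/r)\le K$ almost everywhere, then $D(P_\beta\Vert R)\le K$ for all $\beta\in\Gamma$. Property (iv) restates (iii), and it implies (vi) by (\ref{eq:comp}).

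(vi)$\Rightarrow$(v). Suppose that no member dominates the family. By Lemma~\ref{lem:cap} it is enough to show that $p_\beta\to0$ almost everywhere as $\beta\uparrow b$.

First let $b<\infty$. If $Z(b)$ were finite, $P_b$ would dominate, since $D(\beta\Vert b)\le D(a\Vert b)<\infty$ on $\Gamma$. So $Z(b)=\infty$. Fatou's lemma gives $Z(\beta)\to\infty$, and hence $p_\beta\to0$ everywhere.

Now let $b=\infty$, and let $c\le\infty$ be the supremum of the support of $Q$. If $Q$ had a point mass at $c$, then $P_a$ would dominate, since for $x\le c$ and $\beta\ge a$,
\[
\frac{p_\beta(x)}{p_a(x)}\le\frac{p_\beta(c)}{p_a(c)}=\frac{P_\beta\{c\}}{P_a\{c\}}\le\frac1{P_a\{c\}} .
\]
So almost every $x$ satisfies $x<c$. For these $x$ the set $(x,\infty)$ has positive measure, and by monotone convergence
\[
\frac1{p_\beta(x)}\ge\int_{(x,\infty)}e^{\beta(y-x)}\,dQ(y)\to\infty .
\]

(v)$\Rightarrow$(vii). Take for $\beta_0$ the parameter of a dominating member.

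(vii)$\Rightarrow$(i). For $a<\beta<b$, Lemma~\ref{lem:env} gives
\begin{align*}
S(a,\beta)&\le S(a,\beta_0)+S(\beta_0,\beta)\\
&\le 2+e^{D(a\Vert\beta_0)}+e^{\min\{D(\beta_0\Vert\beta),\,D(\beta\Vert\beta_0)\}} .
\end{align*}
Here $D(a\Vert\beta_0)$ is finite because $\mu_a$ is. As $\beta\uparrow b$, the right side stays bounded by (vii), while the left side increases to $S$ by monotone convergence.
\end{IEEEproof}

Theorem 2 of \cite{GH} asserts that $S=\infty$ forces $J=\infty$. This follows from an inequality that can be proved independently of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:jeff}
Every left-truncated family has $S\le1+J/2$.
\end{theorem}

\begin{IEEEproof}
Since $\partial p_\beta(x)/\partial\beta=(x-\mu_\beta)p_\beta(x)$,
\[
\hat p(x)\le p_a(x)+\int_a^b(x-\mu_\beta)^+\,p_\beta(x)\,d\beta .
\]
Integrate with respect to $Q$, exchange the integrals by Tonelli's theorem, and use
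\[
E_\beta(X-\mu_\beta)^+=\tfrac12E_\beta|X-\mu_\beta|\le\tfrac12I_\beta^{1/2},
\]
where the last step is the Cauchy--Schwarz inequality.
\end{IEEEproof}

Theorem~\ref{thm:main} covers every sample size $n$. The sum of $n$ independent observations follows the family generated by the $n$-fold convolution of $Q$. The likelihood depends on the sample only through this sum, so passing to the sum preserves $S$, $C$ and the divergences between members. The chain from (i) to (vi) is valid on any sample space, so all seven properties are equivalent for samples of size $n$. As the divergences in (vii) are just multiplied by $n$, the properties hold for all $n$ or for none.

The proof also applies unchanged if capacity is defined with finitely supported priors, or if the distinguished parameter in (v) and (vii) may be chosen anywhere in $\Gamma^{\text{can}}$.

Finally, suppose that $a\in\Gamma^{\text{can}}$ is the left end point and $\mu_a=-\infty$. All properties other than (v) are still equivalent. To see this, choose $a'\in(a,b)$. If (vi) holds, it holds for the family truncated at $a'$, which gives (vii). If (vii) holds, that smaller family has a finite Shtarkov integral, and Lemma~\ref{lem:env} bounds the remaining part by $S(a,a')\le1+e^{D(a'\Vert a)}<\infty$, which gives (i).

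Property (v), however, can then fail while the others hold. Let $Q$ have Lebesgue density
\[
\frac{\min\{1,e^{-x}\}}{1+x^2},
\]
so that $\Gamma^{\text{can}}=[0,1]$, and take $a=0$. Lemma~\ref{lem:env} gives $S\le S(0,\frac12)+S(\frac12,1)<\infty$. But $\mu_0=-\infty$ and $\mu_1=\infty$, so by (\ref{eq:div}) no $\beta$ makes both $D(0\Vert\beta)$ and $D(1\Vert\beta)$ finite. The finite mean in our definition of truncation is therefore required by the statement of Theorem~\ref{thm:main} itself.

\end{document}
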